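\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem*{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Gcov}{\mathcal{G}_{\mathrm{cov}}(\sigma)}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\WF}{\widehat{P}_{\mathrm{WF}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Wasserstein Filtering: A Short Proof of Minimax Optimality}}
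\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein Filtering (WF) estimates a distribution from corrupted data by keeping the subsample that lies farthest from the full sample in Wasserstein distance. Xu, Chen and Huang (2026) showed that WF is minimax optimal under their \emph{Far Exclusion and Local Projection} (FELP) contamination model. We derive their theorem from two short lemmas and a variance computation. For the upper bound, we split the retained measure into three pieces and apply resilience to each. For the lower bound, we observe that overwriting observations with copies of other observations is an FELP contamination, so the adversary can erase every disagreement between two coupled samples. The proof gives explicit constants and removes two hypotheses: a high-probability exclusion condition and a bound on the dimension.
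\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent draws from an unknown distribution $P^*$. An adversary alters at most $\alpha n$ of them, and we observe the result $\tx_1,\dots,\tx_n$. Write $P_n$ and $\tP_n$ for the two empirical measures. The task is to estimate $P^*$ from $\tP_n$ in the Wasserstein distance $W_1$.

For this task, \citet{xu2026} introduced the WF estimator and the FELP contamination model. Their main result, Theorem~4 of that paper, bounds the finite-sample minimax risk from both sides over any resilient class. For distributions on $\R^d$ with covariance at most $\sigma^2I$, it identifies the rate $\sigma\sqrt{d\alpha}+\sigma\sqrt d\,n^{-1/d}$ and shows that WF attains it.

The hard part of their proof is the lower bound. It samples from a contaminated population, and must then ensure that the sample still satisfies far exclusion, a strict inequality involving all subsamples of a given size. This is assumed to hold with high probability (their Condition~1). A lifting lemma and a majority-vote construction then turn a sample estimator into a population estimator. This suggests a question:
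\begin{quote}\itshape
Can the theorem be proved without ever sampling from a contaminated population?
\end{quote}
It can, and Condition~1 then becomes unnecessary.

\subsection{Key Contributions}

\begin{enumerate}
\item {A Lower Bound by Copying:} Couple two clean samples so that they agree in most positions, and overwrite the other positions with copies of shared points. This creates no far outliers, and the identity map serves as the local projection. The resulting Lemma~\ref{lem:copy} gives both lower bounds in the main theorem. It replaces Condition~1, the lifting lemma, the majority vote and the appeal to the population minimax theorem.

\item {A Direct Upper Bound:} The retained measure equals the shared clean part, minus the clean points discarded, plus the near outliers kept. Lemma~\ref{lem:three} tests these pieces against a Lipschitz function. It replaces three lemmas of the original proof, including the analysis of the optimal dual potential of the WF objective.

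\item {Fewer Hypotheses and Inputs:} We do not need Condition~1 or the restriction $d\lesssim1/(\alpha(1-\alpha^2))$. The main theorem uses no outside result on resilience or on rates of convergence. A separate corollary, which uses one published bound for clean data, also removes the assumption $\alpha\ge\alpha_0$ when $d\ge3$.
\end{enumerate}

Section~2 recalls the estimator. Section~3 gives the model and four theorems, each of which implies the theorem with the same number in \citet{xu2026}. Section~4 concludes, and the Supplementary Material contains all proofs. We do not discuss the algorithms that approximate WF.

\subsection{Related Work}

The closest work is \citet{xu2026}, which contains the only earlier proof we know. We keep three of its ingredients: far exclusion makes the maximizer drop the far outliers, local projection moves the near outliers into the clean measure, and reweighting an optimal coupling carries a trimming of $P_n$ to a trimming of $P^*$. Optimal transport of trimmings was studied earlier by \citet{alvarez2011}.

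Resilience, and the device of controlling a small piece of a measure through its complement, are due to \citet{steinhardt2018}. The notion was generalized by \citet{zhu2022}. \citet{nietert2023} developed it for Wasserstein loss, found the resilience of the bounded-covariance class, and proved the analogous minimax bounds for unrestricted contamination.

Measuring robust risk by pairs of distributions that are close in total variation goes back to \citet{donoho1988}; see also \citet{chen2018}. Hiding the difference in a rare tail is standard \citep[Section~1.3]{diakonikolas2019}. So is building an adversary from a coupling of two samples \citep{acharya2021,delgosha2022,hammami2026}. What we add is that copying keeps this classical attack inside the FELP model.

For clean data, minimax lower bounds of order $n^{-1/d}$ are known \citep{singh2018,niles2022}. To track the factor $\sqrt d$ in Corollary~\ref{cor:uniform}, we combine the volume argument of \citet{dudley1969} with the no-free-lunch argument of learning theory \citep[Chapter~5]{shalev2014}.

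\section{Methodology}

\subsection{Notation}

Let $\cX$ be a Polish metric space. For a finite measure $\mu$, write $|\mu|$ for its mass and $\mu f=\int f\,d\mu$. Inequalities between measures are setwise, and $\|P-Q\|_{\TV}=\sup_B|P(B)-Q(B)|$. The distance $W_1(P,Q)$ is the infimum of $\E\operatorname{dist}(U,V)$ over couplings with $U\sim P$ and $V\sim Q$.

We use three textbook facts \citep{villani2009}. The infimum is attained. For measures with finite first moments, $W_1(P,Q)=\sup_f|Pf-Qf|$ over $1$-Lipschitz $f$. Finally, there is a \emph{maximal coupling}, for which $\Pr(U\ne V)=\|P-Q\|_{\TV}$.

\subsection{Estimator}

Throughout, $0\le\alpha\le\frac12$. Given an observed distribution $\tP$, a \emph{candidate} is a Borel set $S\subseteq\supp\tP$ with $\tP(S)=1-\alpha$. Its \emph{score} is $W_1(\tP_S,\tP)$, where $\tP_S=\tP|_S/(1-\alpha)$. The WF estimator is
\[
\WF=\tP_S,\qquad\text{where $S$ is any candidate of maximal score.}
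\]
For a sample, $k=\alpha n$ is an integer and the same definition is applied to $\tP_n$. Repeated observations count with multiplicity, as in the empirical example of \citet{xu2026}. Thus a candidate is a set $S\subseteq[n]$ of $n-k$ indices, and $\tP_n|_S$ means $\frac1n\sum_{i\in S}\delta_{\tx_i}$.

\section{Theoretical Properties}

\begin{dfn}[Resilience; \citealp{nietert2023}]
The class $\cW_1(\rho,\alpha)$ consists of the distributions $P$ with finite first moment such that $W_1(\mu,P)\le\rho$ for every probability measure $\mu\le P/(1-\alpha)$.
\end{dfn}

The main example is the class $\Gcov$ of distributions on $\cX=\R^d$ with covariance $\preceq\sigma^2I$, where $\sigma>0$. Let $\rho_\sigma$ be the least $\rho$ with $\Gcov\subseteq\cW_1(\rho,\alpha)$.

\subsection{Population Setting}

\begin{dfn}[Population FELP Contamination; \citealp{xu2026}]
We write $\tP\in\mathcal C_{P^*}(\alpha,\rho)$ when the following hold.
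\begin{enumerate}
\item {Shared Support:} $\tP|_{\bar S}=P^*|_{\bar S}$ for a set $\bar S\subseteq\supp\tP\cap\supp P^*$ of mass $1-\alpha$. The rest of $\supp\tP$ splits into the set $E$ of points at distance greater than $\rho$ from $\supp P^*$ and the set $N$ of points at distance at most $\rho$.
\item {Far Exclusion:} Some candidate $S_+$ disjoint from $E$ has a score strictly above the supremum of the scores of the candidates $S$ with $\tP(S\cap E)>0$. This is vacuous if $E=\emptyset$.
\item {Local Projection:} Some measurable $T:N\to\supp P^*$ moves each point by at most $\rho$ and satisfies $T_\sharp(\tP|_N)\le P^*$.
\end{enumerate}
\end{dfn}

\begin{thm}[Population Risk]\label{thm:pop}
If $P^*\in\cW_1(\rho,\alpha)$ and $\tP\in\mathcal C_{P^*}(\alpha,\rho)$, then $W_1(\WF,P^*)\le7\rho$.
\end{thm}

The population minimax risk over a class $\cG$ is
\[
\cR_\infty(\alpha,\rho)=\inf_{\cT}\ \sup_{P^*\in\cG}\ \sup_{\tP\in\mathcal C_{P^*}(\alpha,\rho)}W_1(\cT(\tP),P^*).
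\]

\begin{thm}[Population Minimax Risk]\label{thm:popminimax}
For $\cG=\Gcov$, every $d\ge1$ and every $0<\alpha\le\frac12$, we have $\cR_\infty(\alpha,\rho_\sigma)\asymp\rho_\sigma\asymp\sigma\sqrt{d\alpha}$ with absolute constants.
\end{thm}

Theorem~\ref{thm:popminimax} is included for completeness. Our proof of the main theorem does not use it.

\subsection{Empirical Setting}

\begin{dfn}[Empirical FELP Contamination; \citealp{xu2026}]\label{def:emp}
The sample $(\tx_i)$ is an FELP contamination of $(x_i)$ when the following hold.
\begin{enumerate}
\item {Shared Support:} $\tx_i=x_i$ on a set $\bar S$ of $n-k$ indices. The other indices split into $E$, where $\tx_i$ is at distance greater than $\rho$ from $\supp P_n$, and $N$, where it is at distance at most $\rho$.
\item {Far Exclusion:} Some candidate disjoint from $E$ has a strictly higher score than every candidate that meets $E$.
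\item {Local Projection:} Some $T:\{\tx_i:i\in N\}\to\supp P_n$ moves each point by at most $\rho$ and satisfies $T_\sharp(\tP_n|_N)\le P_n$.
\end{enumerate}
\end{dfn}

An unchanged sample qualifies, with $E=\emptyset$ and $T$ the identity.

\begin{thm}[Empirical Risk]\label{thm:emp}
If $P^*\in\cW_1(\rho,\alpha)$ and $(\tx_i)$ is an FELP contamination of $(x_i)$, then
\[
W_1(\WF,P^*)\le7\rho+6W_1(P_n,P^*).
\]
\end{thm}

Let $\mathcal D_n(P^*)$ be the set of laws of $(\tx_i)$ that arise from an i.i.d.\ sample of $P^*$ by a possibly randomized FELP contamination. The worst-case risk of an estimator and the minimax risk are
\[
\cR(\cT_n)=\sup_{P^*\in\cG}\ \sup_{\mathcal D_n(P^*)}\E\,W_1(\cT_n(\tP_n),P^*),
\qquad
\cR_n(\alpha,\rho)=\inf_{\cT_n}\cR(\cT_n).
\]
The minimax risk for clean data is $\cM_n=\inf_{\cT_n}\sup_{P^*\in\cG}\E\,W_1(\cT_n(P_n),P^*)$. We can now state the main theorem.

\begin{thm}[Minimax Optimality of WF]\label{thm:main}
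\leavevmode
\begin{enumerate}
\item[(i)] For every $0\le\alpha\le\frac12$ and every $\cG\subseteq\cW_1(\rho,\alpha)$,
\[
\frac15\Big(\cR_\infty\big(\tfrac\alpha5,\rho\big)+\cM_n\Big)\le\cR_n(\alpha,\rho)\le\cR(\WF)\le7\rho+6\sup_{P^*\in\cG}\E\,W_1(P_n,P^*).
\]
\item[(ii)] For $\cG=\Gcov$, every $d\ge1$ and $0<\alpha_0\le\alpha\le\frac12$,
\begin{equation}\label{eq:rate}
\cR_n(\alpha,\rho_\sigma)\asymp\cR(\WF)\asymp\sigma\sqrt{d\alpha}+\sigma\sqrt d\,n^{-1/d},
\end{equation}
with constants depending only on $\alpha_0$.
\end{enumerate}
\end{thm}

The constants of \citet{xu2026} also depend on $\alpha_0$, since their two-point lower bound is $\alpha\rho/2$. When $\alpha\ge\alpha_0$, the second term of \eqref{eq:rate} is at most $\alpha_0^{-1/2}$ times the first, which is why part (ii) needs no fine estimate of the sampling error. The second term matters when $\alpha$ may tend to zero. That regime lies outside the original rate statement, and the following corollary covers it.

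\begin{cor}[Small Contamination Levels]\label{cor:uniform}
For all $0\le\alpha\le\frac12$, the lower bound in \eqref{eq:rate} holds with an absolute constant. If $d\ge3$, so does the upper bound.
\end{cor}

Some restriction on $d$ is needed here. For a clean uniform sample on the unit square and $\alpha=1/n$, WF is within $\sqrt2/n$ of $P_n$, whose error has order $\sqrt{(\log n)/n}$ \citep{ajtai1984}.

\section{Conclusion}

Two features of the FELP model account for the optimality of WF. Every candidate that avoids the far outliers is accurate, so the WF objective is needed only to exclude those points. The model also lets the adversary replace observations with copies of others, so the classical total variation lower bound survives its restrictions. Neither fact requires transferring far exclusion from a population to a sample.

\appendix
\bigskip\bigskip
\noindent\textbf{\LARGE Supplementary Material}

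\section{Proofs for Section 3: Theoretical Properties}

\subsection{Population Setting}

The first lemma serves both settings. We apply it with $Q=P^*$ and with $Q=P_n$.

\begin{lem}[Three-Piece Bound]\label{lem:three}
Let $P^*\in\cW_1(\rho,\alpha)$, and let $Q$ be a distribution with $w=W_1(Q,P^*)<\infty$. Suppose that a distribution $\widehat P$ satisfies
\[
(1-\alpha)\widehat P=\eta-\eta'+\nu
\]
for measures with $\eta,\eta'\le Q$, $|\eta|=1-\alpha$ and $|\eta'|=|\nu|\le\alpha$. Suppose also that $T_\sharp\nu\le Q$ for a map $T$ that moves points by at most $\rho$. Then $W_1(\widehat P,P^*)\le7\rho+6w$.
\end{lem}

\begin{proof}
Let $f$ be $1$-Lipschitz with $P^*f=0$. We claim that
\begin{equation}\label{eq:piece}
|\mu f|\le\rho+w\qquad\text{for every measure $\mu\le Q$ with $|\mu|\le\alpha$ or $|\mu|\ge1-\alpha$.}
\end{equation}
Let $(U,V)$ be an optimal coupling of $Q$ and $P^*$. Put $h=d\mu/dQ\in[0,1]$ and $\mu'(B)=\E[h(U)\mathbf 1_B(V)]$. Then $\mu'\le P^*$, $|\mu'|=|\mu|$ and $|\mu f-\mu'f|\le\E|f(U)-f(V)|\le w$. One of $\mu'$ and $P^*-\mu'$ has mass at least $1-\alpha$. Resilience, applied to its normalization, gives $|\mu'f|=|(P^*-\mu')f|\le\rho$. This proves \eqref{eq:piece}.

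Applying \eqref{eq:piece} to $\eta$, $\eta'$ and $T_\sharp\nu$ yields
\[
(1-\alpha)|\widehat Pf|\le|\eta f|+|\eta'f|+|(T_\sharp\nu)f|+\rho|\nu|\le3(\rho+w)+\alpha\rho.
\]
Divide by $1-\alpha$, use $\alpha\le\frac12$, and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By far exclusion, a maximizer $S$ has $\tP(S\cap E)=0$. For any candidate with this property,
\begin{equation}\label{eq:split}
(1-\alpha)\tP_S=\tP|_{\bar S}-\tP|_{\bar S\setminus S}+\tP|_{S\cap N}.
\end{equation}
The first two measures on the right are dominated by $P^*$. The first has mass $1-\alpha$, so the last two have equal mass, which is at most $\tP(N)\le\alpha$. Local projection supplies $T$. Now apply Lemma~\ref{lem:three} with $Q=P^*$.
\end{proof}

Next comes the variance computation. For $0<\varepsilon<1$, define
\[
H_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\operatorname{Unif}\big\{\pm\sigma\sqrt{d/\varepsilon}\;e_j:j\in[d]\big\},
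\]
where $e_1,\dots,e_d$ is the standard basis. This distribution has covariance $\sigma^2I$, and
\begin{equation}\label{eq:hard}
\|H_\varepsilon-\delta_0\|_{\TV}=\varepsilon,\qquad W_1(H_\varepsilon,\delta_0)=\sigma\sqrt{d\varepsilon}.
\end{equation}

\begin{lem}[Bounded Covariance]\label{lem:cov}
We have $\rho_\sigma\le\sigma\sqrt{2d\alpha}$, and $\E\,W_1(P_n,P^*)\le\sigma\sqrt{2d}$ for all $P^*\in\Gcov$.
\end{lem}

\begin{proof}
Independent $U,V\sim P^*$ satisfy $\E\|U-V\|^2\le2d\sigma^2$. The product coupling of $P_n$ and $P^*$ therefore gives the second bound. Also, every $1$-Lipschitz $f$ has $\Var f=\frac12\E(f(U)-f(V))^2\le d\sigma^2$. A probability density $h\le1/(1-\alpha)$ with respect to $P^*$ has $\Var h\le\frac1{1-\alpha}-1\le2\alpha$. By Cauchy--Schwarz, $|P^*(hf)-P^*f|=|\operatorname{Cov}(h,f)|\le\sigma\sqrt{2d\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:popminimax}]
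Since $\delta_0\le H_\alpha/(1-\alpha)$, \eqref{eq:hard} gives $\rho_\sigma\ge\sigma\sqrt{d\alpha}$. Lemma~\ref{lem:cov} and Theorem~\ref{thm:pop} give the upper bounds.\footnote{One need not assume that a population maximizer exists. Let the estimator return any $P'\in\cG$ with $\tP\in\mathcal C_{P'}(\alpha,\rho)$. Of the two sets $S_+$ associated with $P^*$ and $P'$, the one with the higher score meets both far regions in $\tP$-null sets. Hence \eqref{eq:split} applies for both distributions, and $W_1(P',P^*)\le14\rho$.}

For the lower bound, take $0<\|z\|\le\sigma\sqrt\alpha$ and $\tP=(1-\alpha)\delta_0+\alpha\delta_z\in\Gcov$. This is an FELP contamination both of itself and of $H_\alpha$: take $\bar S=\{0\}$, $E=\emptyset$ and $T(z)=0$, and use $\alpha\le1-\alpha$. On input $\tP$, any estimator is at distance at least $\frac12W_1(\tP,H_\alpha)$ from one of the two. Letting $z\to0$ gives $\cR_\infty(\alpha,\rho_\sigma)\ge\frac12\sigma\sqrt{d\alpha}$.
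\end{proof}

\subsection{Empirical Setting}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
By far exclusion, a maximizer $S$ avoids $E$. So \eqref{eq:split} holds for $\tP_n$, with the same mass bounds and with the first two measures dominated by $P_n$. Local projection supplies $T$, and Lemma~\ref{lem:three} applies with $Q=P_n$.
\end{proof}

\begin{lem}[Copying Adversary]\label{lem:copy}
If $P,P'\in\cG$ and $\|P-P'\|_{\TV}\le\alpha/2$, then $W_1(P,P')\le4\cR_n(\alpha,\rho)$.
\end{lem}

\begin{proof}
Draw $n$ independent pairs $(x_i,x_i')$ from a maximal coupling of $P$ and $P'$. Let $A$ be the event that $x_i\ne x_i'$ for at most $k$ indices. The expected number of such indices is at most $k/2$, so $\Pr(A)\ge\frac12$ by Markov's inequality.

Off $A$, leave both samples unchanged. On $A$, let $\bar S$ be the first $n-k$ indices at which the samples agree. In each sample, keep the entries in $\bar S$ and overwrite the other $k$ entries with one copy each of the first $k$ entries in $\bar S$. This is possible because $k\le n-k$.

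Both outputs satisfy Definition~\ref{def:emp}. Each copy is a clean point, so $E=\emptyset$. No entry is copied twice, so $\tP_n|_N\le P_n$ and the identity is a local projection. The same holds for the primed sample.

On $A$ the outputs coincide, that is, $\tP_n=\tP_n'$. For every estimator, the triangle inequality thus gives
\[
\mathbf 1_A\,W_1(P,P')\le W_1(\cT_n(\tP_n),P)+W_1(\cT_n(\tP_n'),P').
\]
Taking expectations yields $\frac12W_1(P,P')\le2\cR(\cT_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The upper bound is the expectation of Theorem~\ref{thm:emp}. The adversary may do nothing, so $\cM_n\le\cR_n(\alpha,\rho)$.

Now consider the population estimator that returns any $P'\in\cG$ with $\|P'-\tP\|_{\TV}\le\alpha/5$. If $P^*\in\cG$ and $\tP\in\mathcal C_{P^*}(\alpha/5,\rho)$, then $P^*$ is one such choice. So $P'$ exists and $\|P'-P^*\|_{\TV}\le2\alpha/5\le\alpha/2$. Lemma~\ref{lem:copy} bounds $W_1(P',P^*)$, and hence $\cR_\infty(\alpha/5,\rho)\le4\cR_n(\alpha,\rho)$. Add the two inequalities.

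(ii) Apply Lemma~\ref{lem:copy} to $\delta_0$ and $H_{\alpha/2}$ using \eqref{eq:hard}, and insert Lemma~\ref{lem:cov} into part (i):
\begin{equation}\label{eq:final}
\tfrac14\sigma\sqrt{d\alpha/2}\le\cR_n(\alpha,\rho_\sigma)\le\cR(\WF)\le7\sigma\sqrt{2d\alpha}+6\sigma\sqrt{2d}.
\end{equation}
For $\alpha_0\le\alpha\le\frac12$, both ends of \eqref{eq:final} and the right side of \eqref{eq:rate} lie between $\frac16\sqrt{\alpha_0}\,\sigma\sqrt d$ and $16\sigma\sqrt d$.
\end{proof}

\begin{rem}
The lower bound does not depend on exact ties. In $\R^d$ with $\rho>0$, add to each copy an independent uniform vector from the ball of radius $\rho$, the same in both samples, and let $T$ undo the shift. The new points are almost surely distinct from each other and from all clean points. The two distributions in part (ii) can also be made atomless. Replace $x$ by $\sqrt{1-t^2}\,x+t\sigma g$ with $g$ standard Gaussian, and let $t\to0$. This preserves $\Gcov$ and does not increase total variation.
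\end{rem}

\subsection{Small Contamination Levels}

This subsection is not needed for Theorems~\ref{thm:pop}--\ref{thm:main}. It uses the case $p=1$, $q=2$ of \citet[Theorem~3.1]{lei2020}: there is an absolute constant $C$ such that, for every $d\ge3$ and every distribution $P^*$ on $\R^d$,
\begin{equation}\label{eq:lei}
\E\,W_1(P_n,P^*)\le C\Big(\int\|x\|^2\,dP^*(x)\Big)^{1/2}n^{-1/d}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For the upper bound, center $P^*$ and insert \eqref{eq:lei} and $\rho_\sigma\le\sigma\sqrt{2d\alpha}$ into Theorem~\ref{thm:main}(i). The first inequality of \eqref{eq:final} holds for every $\alpha$, and $\cM_n\le\cR_n$. It therefore remains to show that $\cM_n\ge\sigma\sqrt d\,n^{-1/d}/160$. By scaling, assume $\sigma=1$.

Given $z_1,\dots,z_{2n}\in[0,1]^d$, let $P_z$ be the law of a uniformly chosen $z_j$ whose coordinates are multiplied by independent fair signs. Its covariance is diagonal with entries at most $1$. Choose the $z_j$ independently and uniformly, and draw $n$ observations from $P_z$. Form $z'$ by independently redrawing every $z_j$ that was never chosen; there are at least $n$ of these. The data have the same joint law with $z'$ as with $z$, so the triangle inequality gives $2\cM_n\ge\E\,W_1(P_z,P_{z'})$.

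Let $f(x)=\min_j\big\||x|-z_j\big\|$, where $|x|$ is taken coordinatewise. This function is $1$-Lipschitz, and $P_zf=0$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}\le(5r/\sqrt d)^d$. For $r=\frac15\sqrt d\,(4n)^{-1/d}$, the balls around the $z_j$ thus cover at most half of the cube. Each redrawn point therefore has $f(z_j')\ge r$ with conditional probability at least $\frac12$. Hence
\[
2\cM_n\ge\E\,\frac1{2n}\sum_{j=1}^{2n}f(z_j')\ge\frac r4\ge\frac{\sqrt d\,n^{-1/d}}{80}.\qedhere
\]
\end{proof}

\end{document}
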